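# On the Existence of Consistent Decomposable Scores in the Presence of Deterministic Relations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Score-based causal discovery adds up one local score per variable, and exact search with such scores has been proposed as a remedy for deterministic relations. This presupposes that a suitable score exists. We ask whether it does, for Gaussian variables that obey exact linear equations. A consistent decomposable score exists if and only if the minimal deterministic clusters are the circuits of a binary matroid. If we require only that exact search find a sparsest Markov graph, systems of two equations can always be handled, but systems of three cannot. We construct four models, all satisfying the sparsest Markov representation assumption, such that every decomposable score fails on one of them with probability at least 1/4, at every sample size. Neither knowing the equations nor discarding a null set of parameters helps. Finally, a simple decomposable score recovers the true model for every system of equations and almost all noisy mechanisms, provided that deterministic variables may keep superfluous parents.

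## 1 Introduction

Datasets often contain variables computed from other variables, such as totals, ratios and clinical indices. These relations create conditional independences that d-separation does not predict, so methods that rely on faithfulness lose their guarantees.

Exact score-based search appears to avoid the difficulty. Ng et al. [1] proved that minimizing BIC recovers the true Markov equivalence class (MEC) under the sparsest Markov representation (SMR) assumption [2], which is weaker than faithfulness. Their setting has positive noise variances. Standard search procedures, including A* and Greedy Equivalence Search [3], use a *decomposable* score: a sum of terms, each computed from one variable and its parents.

Earlier treatments of determinism change the independence tests or search rules [4, 5], or assume non-Gaussian noise [6]. Li et al. [7] instead carry the exact-search argument over to deterministic data. Their method detects minimal deterministic clusters (MinDCs) and then searches with a decomposable score, either a kernel score or a BIC adjusted to tolerate zero residuals. Their argument takes the consistency of these scores from the non-deterministic theory. We ask a question that, to our knowledge, has not been posed:

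> For which systems of MinDCs does any consistent decomposable score exist?

**Contributions.** First, we give a necessary and sufficient condition for linear Gaussian models, which can be read from the list of MinDCs (Theorem 3). Second, we show that the guarantee of exact search under SMR cannot be extended to deterministic data by any decomposable score, and that three is the least number of equations for which it breaks (Theorem 4). Third, we give a decomposable score with a guarantee for every system of linear equations, without SMR (Theorem 5).

**Paper organization.** Section 2 fixes the setting and explains why the adjusted BIC fails. Section 3 gives the existence conditions, Section 4 the new score, and Section 5 concludes. Further related work and all proofs are in the Appendix.

## 2 Scoring Graphs with Deterministic Relations

### 2.1 Setting and Common Assumptions

Let $V$ index $d$ variables. Fix a subspace $L\subseteq\mathbb R^V$ of dimension $r$, and let $\mathcal P(L)$ be the set of positive semidefinite matrices with range $L$. We observe $n$ independent copies of $X\sim N(0,\Sigma)$, where $\Sigma\in\mathcal P(L)$. For $n\ge d$, the sample second-moment matrix $\hat\Sigma$ lies in $\mathcal P(L)$ almost surely. Write $\sigma^2_{i|P}$ for the residual variance of $X_i$ given $X_P$, and $\hat\sigma^2_{i|P}$ for its sample version.

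**Terminologies.** An *equation* is a nonzero $h\in L^\perp$, so that $h^\top X=0$. There are $q=d-r$ independent equations. A *MinDC* is a minimal linearly dependent set of variables. It carries one equation, up to scale. A *basis* is a maximal linearly independent set.

In a DAG $G$ with $|G|$ edges, node $i$ has parents $\mathrm{PA}_i$ and *family* $\mathrm{FA}_i=\mathrm{PA}_i\cup\{i\}$. The node is *deterministic* if $\sigma^2_{i|\mathrm{PA}_i}=0$ and *noisy* otherwise. Denote these two sets of nodes by $D(G)$ and $N(G)$, and the number of edges into noisy nodes by $\nu(G)$. We call $G$ *tight* if $|N(G)|=r$, and *reduced* if each noisy node has linearly independent parents. These notions depend on $\Sigma$ only through $L$.

A DAG is *Markov* for $\Sigma$ if each variable is conditionally independent of its non-descendants given its parents. Let $\mathcal M(G)\subseteq\mathcal P(L)$ be the set of covariances for which $G$ is Markov. The *parameters* of a tight reduced DAG are the coefficients and noise variances of its noisy nodes. They range over $\Theta_G=\mathbb R^{\nu(G)}\times(0,\infty)^r$, while the deterministic mechanisms are fixed by $L$.

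**Assumption 1 (SMR [2])** *The true DAG is Markov, and every Markov DAG with at most as many edges belongs to its MEC.*

**Definition 1 (Decomposable Score)** *A score is decomposable if $S(G)=\sum_i s(i,\mathrm{PA}_i)$, where $s(i,P)$ is a real measurable function of the data columns in $P\cup\{i\}$. The function may depend arbitrarily on $i$, $P$, $n$ and $L$.*

Lower scores are better. Exact search *succeeds* if every minimizer lies in the true MEC.

**Definition 2 (Consistency, after [3])** *A score is consistent on $L$ if, for each $\Sigma\in\mathcal P(L)$, the following hold with probability tending to one. Every Markov DAG scores strictly better than every non-Markov DAG, and among Markov DAGs, fewer edges give a strictly better score.*

### 2.2 Inconsistency Caused by Deterministic Relations

Up to an affine change, the adjusted BIC of [7] is

$$s(i,P)=n\log(\hat\sigma^2_{i|P}+\xi)+\lambda|P|\log n,\qquad \xi,\lambda>0.\tag{1}$$

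Take independent standard normals $X_1,X_2$ and put $X_3=(X_1+X_2)/2$. The only Markov DAG with at most two edges is $1\to3\leftarrow2$, so SMR holds. The non-Markov DAG $1\to2\leftarrow3$ replaces a root of variance $1$ by a root of variance $1/2$. For all $\xi$ and $\lambda$, it therefore beats the truth with probability tending to one. Two lemmas locate the problem.

**Lemma 1 (Lack of Fit)** *Every DAG has $|N(G)|\ge r$. If $G$ is tight, then $N=N(G)$ is a basis and*

$$\Delta_\Sigma(G):=\sum_{i\in N}\log\sigma^2_{i|\mathrm{PA}_i}-\log\det\Sigma_{NN}\ \ge 0 .$$

*A DAG is Markov if and only if it is tight and $\Delta_\Sigma(G)=0$. In that case $n\Delta_{\hat\Sigma}(G)=O_p(1)$.*

**Lemma 2 (Volume Identity)** *Let $G$ be tight. For each $i\in D(G)$, let $h_i$ be an equation supported in $\mathrm{FA}_i$ with $h_i(i)=1$. Then*

$$\sum_{i\in N(G)}\log\sigma^2_{i|\mathrm{PA}_i}+\log\det\operatorname{Gram}(h_i:i\in D(G))=\log\operatorname{pdet}\Sigma+\Delta_\Sigma(G),\tag{2}$$

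*where $\operatorname{pdet}$ is the product of the nonzero eigenvalues.*

**Remarks:** Score (1) omits the Gram determinant. The resulting error has order $n$ and overwhelms the penalty. Some consistent score always exists: by Lemma 1, we may use $n\Delta_{\hat\Sigma}(G)+|G|\log n$ on tight DAGs and $+\infty$ elsewhere. The difficulty is decomposability, because the determinant couples different families.

## 3 Existence Conditions

### 3.1 Consistent Scores

**Theorem 3 (Existence of a Consistent Score)** *For every $L$, the following are equivalent.*

*i. Some decomposable score is consistent on $L$.*

*ii. For each $\Sigma\in\mathcal P(L)$, there are numbers $s(i,P)$ under which every Markov DAG has a smaller total than every non-Markov DAG.*

*iii. The symmetric difference of any two distinct MinDCs contains a MinDC.*

*iv. The variables can be rescaled so that each MinDC has an equation whose nonzero coefficients are all $\pm1$.*

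*In the units of (iv), score (1) with $\xi=1/n$ is consistent.*

**Remarks:** The proof is in Appendix A2.2. Condition (iii) says that the matroid whose circuits are the MinDCs is binary. By (ii), when it fails, even local scores that know the entire true distribution cannot be consistent.

After taking logarithms and centering, the three identities in the pharmacokinetic study of [7] are linear and satisfy (iii). Now add body surface area, computed as a multiple of $\sqrt{\text{height}\cdot\text{weight}}$. Any three of height, weight, body mass index and surface area form a MinDC, and (iii) fails. For log-normal data, this one extra column rules out every consistent decomposable score.

### 3.2 Exact Search

Exact search needs less than consistency, since only the optimum has to be right.

**Theorem 4 (Threshold for Exact Search)**

*(a) If $q\le2$, there is a decomposable score such that, for every $\Sigma\in\mathcal P(L)$, with probability tending to one all its minimizers are sparsest Markov DAGs.*

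*(b) There are a subspace $L\subset\mathbb R^{16}$ with $q=3$ and four tight reduced DAGs, each satisfying SMR for almost all parameters, with the following property. Given a null set in each parameter space, we can choose one parameter outside each null set so that, for every decomposable score and every $n$, exact search fails with probability at least $1/4$ on one of the four distributions.*

**Remarks:** The proof is in Appendices A2.4 and A2.5. For each decomposable score, one of the four DAGs has a set of parameters of positive measure on which SMR holds and the error probability has upper limit at least $1/4$. Otherwise those sets, together with the parameters violating SMR, could be excluded in (b).

In particular, assuming away accidental independences does not help. The exact-search guarantees in Lemma 1 and Theorem 2 of [7] cannot cover these deterministic models, whichever decomposable score is substituted.

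## 4 Ridge-adjusted BIC

Theorem 4 concerns the whole graph, including the sparsity of its deterministic mechanisms. Giving up that sparsity removes the obstruction.

When $\hat\sigma^2_{i|P}=0$, let $\beta_{i|P}$ be the coefficient vector of least Euclidean norm that fits $X_i$ exactly from $X_P$. Define

$$s_{\rm ridge}(i,P)=\begin{cases}n\log\hat\sigma^2_{i|P}+|P|\log n,&\hat\sigma^2_{i|P}>0,\\[2pt] n\log\big((1+\|\beta_{i|P}\|^2)/n\big),&\hat\sigma^2_{i|P}=0.\end{cases}\tag{3}$$

For deterministic nodes, this replaces $\xi=1/n$ by $\xi(1+\|\beta\|^2)$ and drops the edge penalty. It needs no prior knowledge of $L$ or of the MinDCs.

**Theorem 5 (Recovery of the Model)** *For every $L$ and every $\Sigma\in\mathcal P(L)$, with probability tending to one, each minimizer $\hat G$ of (3) is Markov and minimizes $\nu$ among Markov DAGs. If the true DAG $G$ is tight and reduced, then for almost all of its parameters every such $\hat G$ satisfies $\mathcal M(\hat G)=\mathcal M(G)$.*

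**Remarks:** The proof is in Appendix A2.6. The output and the truth generate exactly the same distributions on $L$. The score works because a deterministic node can take extra parents until its equation is orthogonal to the earlier ones. The determinant in (2) then factors into local terms.

## 5 Discussions and Conclusion

**Limitations.** The positive results assume exact linear equations and Gaussian noise. The negative results apply to any model class containing our examples, including nonparametric classes, but say nothing about purely discrete data. "Almost all" always refers to the noisy mechanisms. The equations are held fixed, as they are for variables defined by formulas, and those in Theorem 4(b) are specially chosen. We report no experiments.

**Conclusion.** With deterministic relations, decomposability limits what a score can do. Consistency is possible exactly for binary systems of MinDCs, and three equations can defeat exact search under SMR. A decomposable score can nevertheless generically recover the model if it penalizes only the edges into noisy nodes.

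# Appendix

## A1 Related Works

Viewing a decomposable score as a linear function of family indicators is standard in polyhedral structure learning [8]. Our negative results come from linear relations among these indicators.

Singular Gaussians are known to violate independence implications that hold for nonsingular ones [9, Section 2.3.6], and four-variable Gaussian independence models are studied in [10]. We do not claim the four-variable distribution in A2.2 as new. Lemma 6 adapts the generic dimension argument of [11, 12] to a fixed singular support. The factor $1+\|\beta\|^2$ is familiar from orthogonal regression.

We use three classical facts about matroids [13, Chapters 6 and 9].

- **(M1)** A matroid is binary if and only if the symmetric difference of any two distinct circuits contains a circuit. By Tutte's theorem, this is equivalent to having no minor $U_{2,4}$, the matroid of four pairwise non-parallel vectors in a plane.
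- **(M2)** A binary matroid representable over $\mathbb R$ has a totally unimodular representation (Tutte).
- **(M3)** Two full-row-rank real representations of a binary matroid differ by row operations and column scalings (Brylawski and Lucas).

## A2 Proofs

Write $x_i\in L^*$ for the $i$-th coordinate functional on $L$. Choosing $\Sigma\in\mathcal P(L)$ is the same as choosing an inner product on $L^*$, with $\Sigma_{ij}=\langle x_i,x_j\rangle$.

### A2.1 Proofs of Lemmas 1 and 2

**Proof of Lemma 1:** Fix a topological order, and let $\mathrm{PR}_i$ be the predecessors of $i$. We have $\sigma^2_{i|\mathrm{PA}_i}\ge\sigma^2_{i|\mathrm{PR}_i}$, with equality exactly when $X_i$ is independent of its predecessors given its parents. The ordered and local Markov properties are equivalent without any positivity assumption [14]. Hence $G$ is Markov exactly when equality holds for all $i$.

The nodes with $\sigma^2_{i|\mathrm{PR}_i}>0$ form a basis $B\subseteq N(G)$, and the product of these variances is $\det\Sigma_{BB}$. Thus $|N(G)|\ge r$, and Markov DAGs are tight. For tight $G$ we have $N(G)=B$ and

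$$\Delta_\Sigma(G)=\sum_{i\in B}\log\big(\sigma^2_{i|\mathrm{PA}_i}/\sigma^2_{i|\mathrm{PR}_i}\big).$$

This gives the inequality and its equality case.

Finally, $\mathcal P(L)$ is open in a linear space, and $\Sigma\mapsto\Delta_\Sigma(G)$ is smooth and nonnegative on it. Its gradient therefore vanishes at each zero. The last claim follows from $\hat\Sigma-\Sigma=O_p(n^{-1/2})$. ∎

**Proof of Lemma 2:** Let $(Q\ Q')$ be an orthogonal matrix whose first $r$ columns span $L$. Use subscripts $N=N(G)$ and $D=D(G)$ to select rows. Then $\det\Sigma_{NN}=\det(Q_N)^2\operatorname{pdet}\Sigma$.

The matrix with columns $h_i$ equals $Q'T$ for a square matrix $T$. Its rows in $D$ form a unitriangular matrix in topological order, so $\det(Q'_D)\det T=1$. The Gram determinant is therefore $\det(T)^2=\det(Q'_D)^{-2}$. Complementary minors of an orthogonal matrix have equal absolute values, so

$$\det\Sigma_{NN}\cdot\det\operatorname{Gram}(h_i:i\in D)=\operatorname{pdet}\Sigma.$$

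This is equivalent to (2). ∎

### A2.2 Proof of Theorem 3

**(i) ⇒ (ii).** Take the local scores on one sample for which the comparisons in Definition 2 hold.

**(ii) ⇒ (iii).** Suppose (iii) fails. By (M1), there are a set $A$ and four other variables whose images $y_1,\dots,y_4$ in $L^*/\operatorname{span}(x_A)$ span four distinct lines in a plane. Label them so that lines 1 and 2 are not consecutive in angular order. Then $y_3\propto y_1+py_2$ and $y_4\propto y_1-p'y_2$ with $p,p'>0$.

Choose an inner product on the quotient with $y_1\perp y_2$, $\|y_1\|^2=pp'$ and $\|y_2\|^2=1$. Extend it to $L^*$ by identifying the quotient with a complement of $\operatorname{span}(x_A)$ and declaring the two orthogonal. The $y_j$ are now the residuals given $X_A$, and

$$y_1\perp y_2,\qquad y_3\perp y_4,\qquad y_2\not\perp y_3,\qquad y_4\not\perp y_1.$$

Read indices modulo 4. Define $H_k$ using the order $A,k,k+1,k+2,k+3$, followed by the remaining variables, with fixed orders inside the first and last groups. Nodes in these two groups take all predecessors as parents. Nodes $k$ and $k+1$ have parents $A$. Each $j\in\{k+2,k+3\}$ has parents $A\cup\{j-1,j-2\}$, which determine it.

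Thus $H_k$ is Markov exactly when $y_k\perp y_{k+1}$. So $H_1,H_3$ are Markov and $H_2,H_4$ are not. However, each of the four nodes takes each of its two parent sets once in $H_1,H_3$ and once in $H_2,H_4$. Any local scores therefore satisfy

$$S(H_1)+S(H_3)=S(H_2)+S(H_4),$$

which contradicts (ii).

**(iii) ⇒ (iv).** A matrix whose rows form a basis of $L$ represents the matroid of the variables. By (M1)–(M3), after rescaling the variables we may take it to be totally unimodular. By Cramer's rule, each minimal dependency among its columns can be scaled to have coefficients $\pm1$.

**(iv) ⇒ (i).** Work in the units of (iv). Suppose bases $B$ and $B'$ differ by exchanging $i$ for $j$. The unique MinDC in $B\cup B'$ contains both, so $X_j$ is $\pm X_i$ plus a combination of $X_{B\cap B'}$. Hence $\det\hat\Sigma_{BB}=\det\hat\Sigma_{B'B'}$. Such exchanges connect all bases, so this determinant has a common value $\hat v$.

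With $\xi=1/n$, score (1) totals

$$-|D(G)|\,n\log n+n\sum_{i\in N(G)}\log\hat\sigma^2_{i|\mathrm{PA}_i}+\lambda|G|\log n+O_p(1).$$

A non-tight DAG loses to every tight DAG by at least $n\log n-O_p(n)$. For a tight DAG, the total is

$$-qn\log n+n\log\hat v+n\Delta_{\hat\Sigma}(G)+\lambda|G|\log n+O_p(1).$$

By Lemma 1, the third term is $O_p(1)$ for Markov DAGs and grows linearly otherwise. Consistency follows. ∎

### A2.3 A Dimension Lemma

**Lemma 6 (Generic Minimality)** *Let $G$ be tight and reduced. For almost all parameters of $G$, every Markov DAG $H$ has $\nu(H)\ge\nu(G)$. If equality holds, then $H$ is reduced and $\mathcal M(H)=\mathcal M(G)$.*

**Proof:** The $q$ deterministic equations of $G$ are triangular, so they span $L^\perp$. Solving the structural equations therefore gives a polynomial map from $\Theta_G$ to $\mathcal M(G)$. Regression on the parents gives a continuous inverse.

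For tight $H$, the set $\mathcal M(H)$ is defined inside $\mathcal P(L)$ by the variance equalities in the proof of Lemma 1. Each nonzero variance is a ratio of principal minors on linearly independent sets, which can be fixed in advance. After clearing denominators, the conditions are polynomial. So the parameters of $G$ for which $H$ is Markov form either a null set or all of $\Theta_G$. Outside finitely many null sets, every Markov $H$ thus satisfies $\mathcal M(G)\subseteq\mathcal M(H)$.

Delete linearly redundant parents of the noisy nodes of $H$ to obtain a reduced DAG $H'$ with the same model. The inclusion gives a continuous injection $\Theta_G\to\Theta_{H'}$. By invariance of domain, $\nu(G)\le\nu(H')\le\nu(H)$.

If equality holds, then $H'=H$ and the injection has open image. The polynomials defining $\mathcal M(G)$ vanish on this open subset of $\Theta_H$, and hence on all of it. This gives the reverse inclusion. ∎

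### A2.4 Proof of Theorem 4(a)

For $q\le1$ there is at most one MinDC, and Theorem 3 applies. Let $q=2$. Fix a smallest MinDC $C_0$ with equation $g_{C_0}$. Scale the equation $g_C$ of every other MinDC so that $\det\operatorname{Gram}(g_{C_0},g_C)=1$.

Score noisy nodes by $n\log\hat\sigma^2_{i|P}+|P|\log n$. If $P\cup\{i\}$ is a MinDC $C$, put

$$s(i,P)=-n\log\big(g_C(i)^2\big)+|P|\log n-\kappa_C\,n\log n,$$

where $\kappa_{C_0}=2$ and $\kappa_C=1$ otherwise. Give all other deterministic families score zero.

A DAG has at most two deterministic nodes, and their equations are independent. Its total bonus is therefore at most $3n\log n$. Equality holds exactly when its deterministic families are $C_0$ and another MinDC. Such DAGs beat all others with probability tending to one, and by (2) their score is

$$-3n\log n+n\log\operatorname{pdet}\hat\Sigma+n\Delta_{\hat\Sigma}(G)+|G|\log n.$$

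By Lemma 1, it remains to show that some sparsest Markov DAG has this form. In any sparsest Markov DAG, each deterministic family is a MinDC, since otherwise a parent could be removed. The last element $i$ of $C_0$ in a topological order is determined by its predecessors, so it is deterministic. Giving it parents $C_0\setminus\{i\}$ preserves the Markov property and does not increase the number of edges. ∎

### A2.5 Proof of Theorem 4(b)

We construct the models, verify SMR, and then couple four datasets so that exact search cannot succeed on all of them.

**Part I: The models.** Let $K$ consist of nine variables subject to $\sum_{v\in K}\alpha_vX_v=0$, where the vectors $\alpha_v\in\mathbb R^3$ are the following columns.

| $a_1$ | $a_2$ | $e_1$ | $e_2$ | $b_1$ | $b_2$ | $c_1$ | $c_2$ | $f$ |
|---|---|---|---|---|---|---|---|---|
| 0 | 1 | 2 | 1 | 5 | 2 | 1 | 0 | 0 |
| 1 | 0 | 1 | 2 | 2 | 5 | 0 | 1 | 0 |
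| 0 | 0 | 0 | 0 | 1 | 1 | 1 | 1 | 1 |

Seven further variables $W=\{U_1,U_2,Z_1,\dots,Z_5\}$ occur in no equation. This defines $L$. For $t\in\{1,2\}$, write $\bar t=3-t$.

View the columns as points of the projective plane. Each equation corresponds to a line, and its support is the set of points off that line. The first four points are at infinity, with slopes $\infty,0,\frac12,2$. The other five determine these slopes:

| $fc_1$ | $fc_2$ | $b_1c_1$ | $b_2c_2$ | $fb_1$ | $fb_2$ | $b_1c_2$ | $b_2c_1$ | $b_1b_2$ | $c_1c_2$ |
|---|---|---|---|---|---|---|---|---|---|
| $0$ | $\infty$ | $1/2$ | $2$ | $2/5$ | $5/2$ | $1/5$ | $5$ | $-1$ | $-1$ |

Hence exactly five lines contain more than two points:

$$\ell_\infty=\{a_1,a_2,e_1,e_2\},\qquad \ell_t=\{b_t,c_t,e_t\},\qquad \ell'_t=\{a_{\bar t},c_t,f\}.$$

Let $T_t$ assign to $a_t,b_t,c_t$ the families $K\setminus\ell_t$, $K\setminus\ell'_t$, $K\setminus\ell_\infty$, respectively. This assignment is acyclic and has $5+5+4=14$ edges. The other variables of $K$ are

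$$B_t=\{a_{\bar t}\}\cup R_t,\qquad R_t=\{b_{\bar t},c_{\bar t},e_1,e_2,f\}.$$

The only child of $a_{\bar t}$ in $T_t$ is $a_t$, whose equation is

$$X_{a_t}=\tfrac12X_{a_{\bar t}}-\tfrac12\big(9X_{b_{\bar t}}+3X_{c_{\bar t}}+3X_{e_{\bar t}}+X_f\big)=:\tfrac12X_{a_{\bar t}}+\rho^\top X_{R_t}.\tag{4}$$

For each $t$, define two tight reduced DAGs containing $T_t$.

- In $G_t$, the members of $W$ are roots, $a_{\bar t}$ has parents $U_1,U_2$, and each member of $R_t$ has parents $W$.
- In $G'_t$, the only edges into $W$ are $U_1\to Z_1$ and $U_2\to Z_2$, and each member of $B_t$ has parents $Z_1,Z_2$.

**Part II: SMR holds almost everywhere.** Let $G$ be $G_t$ or $G_t'$, with a parameter to which Lemma 6 applies. Let $H$ be Markov with $|H|\le|G|$.

The three deterministic nodes of $H$ have independent equations, which correspond to distinct lines. They therefore receive at least $4+5+5=14$ edges. By Lemma 6 they receive exactly 14, $H$ is reduced, $\nu(H)=\nu(G)$, and $\mathcal M(H)=\mathcal M(G)$.

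*Edges inside $W$.* All members of $W$ are noisy in $H$. If two are adjacent, give that edge coefficient one and all other edges into noisy nodes coefficient zero. This makes them correlated. Since the models agree, $H$ has no edge inside $W$ when $G=G_t$. When $G=G'_t$, it can only join $U_k$ to $Z_k$ for $k=1,2$.

*Noisy families.* For a noisy node $i$ of $G$, put $F_i^G=\operatorname{span}(x_{\mathrm{FA}_i})$. A distribution in $\mathcal M(G)$ has density on $L$ proportional to $\exp(-\frac12\sum_{i\in N(G)}\phi_i^2)$, where $\phi_i\in F_i^G$ is the standardized residual. As the parameters of node $i$ vary, $\pm\phi_i$ ranges over a dense subset of $F_i^G$.

The closure of this set of quadratic forms is $\{\sum_i\phi_i^2:\phi_i\in F_i^G\}$, which is closed because a bounded sum of squares has bounded summands. Its members of rank at most one are the squares of elements of $\bigcup_iF_i^G$. The same holds for $H$, so $\bigcup_iF_i^G=\bigcup_jF_j^H$. A real subspace covered by finitely many subspaces lies in one of them. Hence each subspace in either union lies in a subspace of the other.

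Each $F_i^G$ contains no variables other than those of $\mathrm{FA}_i^G$, and these are linearly independent. Indeed, this family has at most one member in $K$, whereas every MinDC has at least five.

For $v\in B_t$, choose $j,i$ with $F_v^G\subseteq F_j^H\subseteq F_i^G$. Since $x_v\in F_i^G$, we have $i=v$, and so $\mathrm{FA}_j^H=\mathrm{FA}_v^G$. If $j\ne v$, then $H$ joins two members of $\mathrm{PA}^G_v$, which was excluded above. Thus each $v\in B_t$ is noisy in $H$ and has the same parents as in $G$.

For $w\in W$, the family $\mathrm{FA}^H_w$ lies in some noisy family $\mathrm{FA}^G_i$. A parent of $w$ outside $W$ would have to be $i$ itself, creating a two-cycle. So $w$ has no such parent. When $G=G'_t$, the equality $\nu(H)=\nu(G)$ now forces both adjacencies between $U_k$ and $Z_k$.

*Deterministic families.* We have shown that $D(H)=\{a_t,b_t,c_t\}$. With 14 edges, their families must be the complements of $\ell_\infty$ and two of the three-point lines. In a topological order, the line of each deterministic node contains the later deterministic nodes but not the node itself.

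The first line contains two of $a_t,b_t,c_t$, so it is $\ell_t$ and belongs to $a_t$. The second contains exactly one of $b_t,c_t$, so it is $\ell'_t$ and belongs to $b_t$. The third is $\ell_\infty$. This is the assignment $T_t$.

Consequently $H=G$, except that the edges $U_k\to Z_k$ of $G'_t$ may be reversed. These reversals preserve the MEC. This proves SMR and also lists each MEC.

**Part III: A coupling.** Let $\tau$ be the vector of root variances in $G_t$, and let tildes denote standardized roots. Reparametrize the noisy equations smoothly as

$$X_{a_{\bar t}}=\gamma^\top\tilde U+\varepsilon,\qquad X_{R_t}=\Phi\tilde U+\Lambda\tilde Z+\varepsilon',$$

with noise variance $\omega$ and diagonal noise covariance $\Omega$. By (4),

$$\delta_k:=\operatorname{Cov}(X_{a_t},\tilde Z_k)=(\Lambda^\top\rho)_k,\qquad k=1,2.$$

Let $\Gamma$ be the covariance of $X_K$. It is parametrized by its positive definite $6\times6$ block on $B_t$. Define $\psi_t(\theta)=(\Gamma,\tau,\gamma,\delta)$ on $\Theta_{G_t}$.

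*A common marginal.* The space $\operatorname{span}(x_K)$ has dimension six. By (4), its hyperplane $\operatorname{span}(x_{R_t})$ meets the plane $\Pi=\operatorname{span}(x_{a_1},x_{a_2})$ in the line spanned by $x_{a_t}-\frac12x_{a_{\bar t}}$. These two lines differ, so the intersection of the two hyperplanes is a complement of $\Pi$.

Make this complement orthogonal to $\Pi$, with any inner product on it. Give $x_{a_1},x_{a_2}$ variance $1$ and covariance $\frac12$. Under the resulting covariance $\Gamma^0$, the variable $X_{a_{\bar t}}$ is independent of $X_{R_t}$ for both values of $t$.

For small $\eta\ge0$, define $\theta_t(\eta)$ by

$$\tau=\mathbf 1,\quad \gamma=(\eta,\eta),\quad \omega=1-2\eta^2,\quad \Phi=0,\quad \Lambda\Lambda^\top=\Gamma^0_{R_tR_t}-\Omega .$$

Here $\Omega$ is fixed and small enough that the last matrix is positive definite. Multiply $\Lambda$ on the right by an orthogonal matrix so that $\Lambda^\top\rho$ has no zero entry. Both $\theta_1(\eta)$ and $\theta_2(\eta)$ have marginal $\Gamma^0$.

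*For $\eta>0$, the map $\psi_t$ is a submersion at $\theta_t(\eta)$.* The coordinates $\tau,\gamma$ are free. The blocks of $\Gamma$ on $B_t$ are

$$\|\gamma\|^2+\omega,\qquad \Phi\gamma,\qquad \Phi\Phi^\top+\Lambda\Lambda^\top+\Omega.$$

To first order, varying $\omega$ and $\Phi$ moves the first two blocks arbitrarily and changes nothing else. A variation $\dot\Lambda=\Lambda A$ moves the third block by $\Lambda(A+A^\top)\Lambda^\top$, which is an arbitrary symmetric matrix. A skew-symmetric $A$ fixes that block and moves $\Lambda^\top\rho$ in any direction orthogonal to itself. Since the third entry of $\Lambda^\top\rho$ is nonzero, this moves $\delta$ arbitrarily. The derivative is therefore onto.

*Gluing.* Take parameters $\theta_1,\theta_2$ with the same $\Gamma$, and mark their quantities by superscripts. Draw $X_K$. Then draw $W^1,W^2$ conditionally independently given $X_K$, so that $(X_K,W^t)$ has parameter $\theta_t$. In the covariance matrix of $(X_{B_1},\tilde W^1,\tilde W^2)$, overwrite the following entries and their transposes:

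$$\operatorname{Cov}(\tilde U^t_k,\tilde Z^{\bar t}_l):=\begin{cases}\gamma^t_k/\delta^{\bar t}_k,&k=l,\\0,&k\ne l,\end{cases}\qquad t,k,l\in\{1,2\}.\tag{5}$$

At $(\theta_1(0),\theta_2(0))$ the matrix is positive definite, and (5) changes nothing. The modified matrix is therefore positive definite on an open neighborhood of this pair. Fix $\eta>0$ with $(\theta_1(\eta),\theta_2(\eta))$ in that neighborhood, and work near this new pair. Use the Gaussian vector with the modified covariance. The law of each $(X_K,W^t)$ is unchanged.

By (5), the pairs $(U_1^t,Z_1^{\bar t})$ and $(U_2^t,Z_2^{\bar t})$ are independent of each other. Moreover,

$$X_{a_{\bar t}}-\delta_1^{\bar t}\tilde Z_1^{\bar t}-\delta_2^{\bar t}\tilde Z_2^{\bar t}$$

is uncorrelated with all four of these variables. So $(U^t_1,U^t_2,Z_1^{\bar t},Z_2^{\bar t},X_{a_{\bar t}})$ follows the structural equations of $G'_t$ for these five nodes. Their nine parameters correspond, by a smooth change of coordinates, to the five variances together with $\gamma^t$ and $\delta^{\bar t}$.

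Choose the remaining parameters of $G'_t$ freely. Generate its other noisy variables with fresh noise and its deterministic variables from $T_t$. We now have four random vectors on one probability space, one for each DAG.

*Avoiding null sets.* Enlarge the given null sets to include those from Part II. Let

$$\zeta=(\Gamma,\tau^1,\gamma^1,\delta^1,\tau^2,\gamma^2,\delta^2)$$

range over a small open neighborhood of its value at $(\theta_1(\eta),\theta_2(\eta))$. A submersion is locally a coordinate projection. By Fubini's theorem, almost every $\zeta$ is therefore realized by nearby $\theta_1,\theta_2$ outside their null sets.

The nine prescribed parameters of $G'_t$ correspond to nine independent coordinates of $\zeta$. By Fubini's theorem again, for almost every $\zeta$ they can be completed to a parameter outside the null set of $G'_t$. Fix a $\zeta$ with all these properties. This choice involves neither the score nor $n$.

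**Part IV: The four searches cannot all succeed.** Take $n$ independent copies of the coupled vectors and any decomposable score. Define three local scores for each $t$:

- $u_t$ scores $a_{\bar t}$ with parents $U_1,U_2$ on the columns $(X_{a_{\bar t}},U^t_1,U^t_2)$.
- $z_t$ scores $a_{\bar t}$ with parents $Z_1,Z_2$ on the columns $(X_{a_{\bar t}},Z^{\bar t}_1,Z^{\bar t}_2)$.
- $p_t$ scores $a_t$ with its parents in $T_t$ on the shared columns $X_K$.

In $G_t$, give $a_t$ the parents $Z_1,Z_2$, and give $a_{\bar t}$ its parents from $T_{\bar t}$. The result is acyclic because $a_{\bar t}$ becomes a sink. The MEC of $G_t$ is a singleton, so success on its dataset implies

$$u_t+p_t<z_{\bar t}+p_{\bar t}.\tag{6}$$

In every member of the MEC of $G'_t$, node $a_{\bar t}$ has parents $Z_1,Z_2$. Replacing them by $U_1,U_2$ gives a DAG outside the MEC. Success on this dataset therefore implies

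$$z_t<u_t.\tag{7}$$

Adding (6) and (7) over $t=1,2$ gives $0<0$. At least one search fails on every outcome, so the four failure probabilities sum to at least one. ∎

### A2.6 Proof of Theorem 5

Under (3), a non-tight DAG loses to every tight DAG by at least $n\log n-O_p(n)$.

For a tight DAG $H$, let $h_i$ be the equation with $h_i(i)=1$ and coefficients $-\beta_{i|\mathrm{PA}_i}$ on the parents. Almost surely, it depends only on $L$ and $H$. Put

$$J(H)=\sum_{i\in D(H)}\log\|h_i\|^2-\log\det\operatorname{Gram}(h_i:i\in D(H)).$$

Hadamard's inequality gives $J(H)\ge0$, with equality when the $h_i$ are orthogonal. By (2), the score of $H$ is

$$-qn\log n+n\log\operatorname{pdet}\hat\Sigma+n\Delta_{\hat\Sigma}(H)+nJ(H)+\nu(H)\log n.\tag{8}$$

Take a Markov DAG minimizing $\nu$, fix a topological order, and give each deterministic node all its predecessors as parents. The resulting DAG $H^*$ is Markov and has the same $\nu$. Since $h_i$ has least norm, it is orthogonal to every equation supported on the predecessors of $i$. These include all earlier $h_j$, so $J(H^*)=0$.

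By (8) and Lemma 1, with probability tending to one, $H^*$ beats every non-Markov DAG and every Markov DAG with larger $\nu$. This proves the first claim.

For the second claim, the true DAG is Markov, so $\nu(\hat G)\le\nu(G)$. Lemma 6 then gives $\mathcal M(\hat G)=\mathcal M(G)$ for almost all parameters. ∎
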